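\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\q}{\bm{q}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Linear Proof of Almost-Global Convergence for an\\
Optical Flow-Based Visual-Inertial Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

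\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the stability theorem of Bouazza, Berkane, Hua and Hamel for a Riccati observer in cascade with a complementary filter on $\SO(3)$. The hypotheses are uniform observability, bounded and uniformly positive definite Riccati weights, and a non-vertical magnetic field when a magnetometer is used. In quaternions that are not normalized, the attitude error obeys an exactly linear equation, even while the gravity estimate is wrong. One Gr\"onwall estimate for this equation yields convergence, almost-global asymptotic stability, and instability of the undesired set, with or without magnetometer. It also identifies the exceptional initial attitudes: for each initial error of the Riccati observer, they form a circle without magnetometer and a projective plane with one.
\end{abstract}

\section{Introduction}
An accelerating vehicle cannot read the direction of gravity from its accelerometer. One remedy is to estimate gravity in the body frame with a linear observer, and to pass this estimate to the complementary filter of Mahony, Hamel and Pflimlin \cite{mahony}. Bouazza, Berkane, Hua and Hamel \cite{source} built such a cascade for visual-inertial odometry, using the velocity direction obtained from optical flow. Their main result \cite[Theorem 1]{source} is that the cascade is almost-globally asymptotically stable, with or without a magnetometer. The architecture has since been applied to Pitot and barometric measurements \cite{pitot,baro}.

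The difficulty lies in the interconnection. While the gravity estimate is converging, it might steer a set of attitudes of positive measure towards an unstable equilibrium. In \cite{source}, the unforced filter is analyzed separately in the two cases. The interconnection is then handled by the robustness theorem of Angeli and Praly \cite{angelipraly} and the cascade theorem of Angeli \cite{angeli}, both concerning almost-global input-to-state stability (ISS). The general criterion of Welde, Kvalheim and Kumar \cite{welde} avoids ISS, but is stated for time-invariant cascades and rests on chain recurrence and stable manifolds.

The most direct earlier argument that we know is due to Bouazza, Berkane and Hamel \cite[Theorem 1]{followup}, for a closely related observer without magnetometer. It combines a composite Lyapunov function, Barbalat's lemma, and the fact that two trajectories on the sphere repel each other near the undesired point. The last step does not extend to the magnetometer case, which has saddle points (Remark~\ref{rem:saddle}).

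Our proof starts from the observation that the \emph{forced} filter is the image of a linear system
\[
\dot{\q}=(-N+E(t))\q,\qquad \q\in\R^4,
\]
where $N\geq0$ is constant and diagonal and $E$ is integrable. Each solution has a limit, and the observer fails exactly when this limit is zero. Failure is therefore a linear condition on $\q(0)$. Both cases of the theorem follow together from one inequality, with no Lyapunov function for the attitude, no invariance principle, no invariant manifold, and no ISS or cascade theorem. We also prove the facts needed about the Riccati stage, so that only quaternion algebra, basic differential equations and Fubini's theorem are taken for granted.

The ingredients have precedents. Berkane and Tayebi \cite[Theorem 1]{berkane} showed that the Rodrigues vector of the unforced filter satisfies a linear equation; this is the case $E=0$, read in an affine chart. Up to scaling and a multiple of the identity, our system matrix is Davenport's matrix for Wahba's problem (see \cite{shuster}), and the same passage from rotations to symmetric $4\times4$ matrices is used in attitude alignment models \cite{degond}. It is classical that a normalized symmetric linear flow is a Rayleigh quotient gradient flow \cite{helmke}. Our estimate is a simple case of Levinson's theory of integrable perturbations \cite[Ch.~3]{coddington}. Fixing the error of the first stage and then applying Fubini's theorem is done in \cite{followup}. What we add is the use of the linear form on the whole cascade.

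Section~\ref{sec:prelim} fixes notation and treats Riccati observers. Section~\ref{sec:problem} describes the model. Section~\ref{sec:analysis} recalls the observer and proves the theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. For $u\in\R^3$, set $u^\times w=u\times w$ and $\bar\pi_u=|u|^2I_3-uu^\top$. If $u\neq0$, then $\pi_u=\bar\pi_u/|u|^2$ is the orthogonal projection onto $u^\perp$. The letter $c$ stands for positive constants, which may change from line to line but depend neither on time nor on the initial errors.

Let $(e_1,e_2,e_3)$ be a right-handed orthonormal basis of $\R^3$. The quaternions $\HH=\R\oplus\R^3$ have basis $(1,e_1,e_2,e_3)$ and coordinates $(q_0,q_1,q_2,q_3)$, and $\im$ denotes the vector part. Vectors multiply by $uw=-u^\top w+u\times w$. A quaternion $\q\neq0$, of any norm, defines the rotation $\calR(\q)u=\q u\q^{-1}$. The map $\calR$ induces a diffeomorphism from the projective space of lines in $\HH$ onto $\SO(3)$, and
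\begin{equation}\label{eq:entries}
\frac{1+e_3^\top\calR(\q)e_3}{2}=\frac{q_0^2+q_3^2}{|\q|^2},\quad
\frac{1+\tr\calR(\q)}{4}=\frac{q_0^2}{|\q|^2}.
\end{equation}
Differentiating $\q u\q^{-1}$ along a curve gives
\begin{equation}\label{eq:qkin}
\ddt\calR(\q)=\big(2\im(\dot{\q}\q^{-1})\big)^\times\calR(\q).
\end{equation}

\subsection{Observability and stability}
Let $A(t)\in\R^{n\times n}$ and $C(t)\in\R^{l\times n}$ be continuous and bounded on $[0,\infty)$, and let $\Phi$ be the transition matrix of $A$.

\begin{definition}
The pair $(A,C)$ is uniformly observable if, for some $T,\mu>0$ and every $t\geq0$,
\begin{equation}\label{eq:gram}
W_t:=\int_t^{t+T}\!\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,ds\geq\mu I_n .
\end{equation}
\end{definition}

\begin{definition}
An equilibrium, or a set of equilibria, is almost-globally asymptotically stable (AGAS) if it is Lyapunov stable and attracts almost every initial state.
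\end{definition}

A Riccati observer has gain $K=PC^\top D$ and error $\x$, where
\begin{align}
\dot P&=AP+PA^\top-PC^\top DCP+S,\label{eq:cre}\\
\dot{\x}&=(A-KC)\x.\label{eq:x}
\end{align}

\begin{assumption}\label{as:weights}
The weights $S(t)$ and $D(t)$ are symmetric, continuous and bounded, with $S\geq\rho I_n$ and $D\geq\rho I_l$ for some $\rho>0$. The symmetric matrix $P(0)>0$ is fixed.
\end{assumption}

The next lemma and its proof by duality are classical \cite{kalman}; see also \cite{hamel}.

\begin{lemma}\label{lem:riccati}
Under Assumption~\ref{as:weights}, if $(A,C)$ is uniformly observable, then $P$ exists on $[0,\infty)$ and there is $\lambda>0$ with
\begin{equation}\label{eq:ges}
|\x(t)|\leq c\,e^{-\lambda(t-s)}|\x(s)|,\qquad t\geq s\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:cre} reads $\dot P=GP+PG^\top+S$ with $G=A-\frac12KC$, so $P$ stays positive definite. The bound $\ddt\tr P\leq2\|A\|\tr P+\tr S$ excludes finite escape.

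Along any solution of $\dot p=-A^\top p+C^\top w$, completing the square gives
\begin{align}
\ddt(p^\top Pp)&=p^\top Sp+2w^\top CPp-(CPp)^\top D\,CPp\notag\\
&\leq p^\top Sp+w^\top D^{-1}w.\label{eq:dual}
\end{align}
Given $t\geq0$ and a unit vector $u$, take $p(t)=0$ and
\[
w(s)=C(s)\Phi(s,t)W_t^{-1}\Phi(t+T,t)^\top u .
\]
The derivative of $\Phi(s,t)^\top p(s)$ in $s$ is $\Phi(s,t)^\top C^\top w$, so $p(t+T)=u$. Also $|w|,|p|\leq c$ on $[t,t+T]$. Integrating \eqref{eq:dual} yields $u^\top P(t+T)u\leq c$. Hence $P\leq\bar pI_n$ on $[0,\infty)$ for some $\bar p$.

The inverse $Q=P^{-1}$ satisfies
\[
\dot Q=-QA-A^\top Q+C^\top DC-QSQ .
\]
Its trace $r$ obeys $\dot r\leq c(1+r)-\rho r^2/n$, so $Q$ is bounded too. Thus $V=\x^\top Q\x$ is comparable to $|\x|^2$, and
\[
\dot V=-\x^\top(C^\top DC+QSQ)\x\leq-(\rho/\bar p)V.\qedhere
\]
\end{proof}

\section{Problem Description}\label{sec:problem}
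We use the model of \cite{source}. The attitude $R\in\SO(3)$ maps the body frame $\{\calB\}$ to the inertial frame $\{\calI\}$. Together with the inertial velocity $\bm v$, it satisfies
\begin{equation}
\dot R=R\bm\omega^\times,\qquad\dot{\bm v}=R\bm a+\g,
\end{equation}
where $\g=ge_3$ and $g>0$. The measured angular velocity $\bm\omega$ and specific acceleration $\bm a$ are continuous, and $\bm\omega$ is bounded. Optical flow supplies the direction $\bm\eta_v=R^\top\bm v/|\bm v|$, which presupposes $\bm v\neq0$. An optional magnetometer supplies $\bm m^\calB=R^\top\bm m$, where $\bm m$ is a known constant unit vector.

The quantities to be estimated are $\bm v^\calB=R^\top\bm v$, $\g^\calB=R^\top\g$ and $R$. We put $\bar{\bm m}=\pi_{\g}\bm m$ and choose the horizontal axes so that $\bar{\bm m}=|\bar{\bm m}|e_1$.

\section{Observer and Stability Analysis}\label{sec:analysis}
\subsection{Velocity and gravity estimation}
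The first stage of the observer in \cite{source} estimates $(\bm v^\calB,\g^\calB)$ by
\begin{equation}\label{eq:obs1}
\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}\hat{\bm v}^\calB\\ \bm z\end{bmatrix}
=A\begin{bmatrix}\hat{\bm v}^\calB\\ \bm z\end{bmatrix}
+\begin{bmatrix}\bm a\\0\end{bmatrix}-K\pi_{\bm\eta_v}\hat{\bm v}^\calB ,
\end{equation}
where $K$ is the Riccati gain of the pair
\[
A=\begin{bmatrix}-\bm\omega^\times&I_3\\0&-\bm\omega^\times\end{bmatrix},\qquad
C=\begin{bmatrix}\pi_{\bm\eta_v}&0\end{bmatrix}.
\]
Since $\pi_{\bm\eta_v}\bm v^\calB=0$, the error $\x=(\bm v^\calB-\hat{\bm v}^\calB,\ \g^\calB-\bm z)$ satisfies \eqref{eq:x}. The following criterion is deduced in \cite[Lemma 2]{source} from a general result of \cite{hamel}. Comparing two time windows proves it directly.

\begin{lemma}\label{lem:pe}
The pair $(A,C)$ is uniformly observable if, for some $\delta,\bar\mu>0$ and every $t\geq0$,
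\begin{equation}\label{eq:pe}
\frac1\delta\int_t^{t+\delta}\pi_{\bm v(s)}\,ds\geq\bar\mu I_3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=(\xi_1,\xi_2)$ solve $\dot\xi=A\xi$. Then $b=R\xi_2$ is constant, $f=R\xi_1$ has derivative $b$, and $|C\xi|=|\pi_{\bm v}f|$. Put
\[
\ell=\frac{4\delta}{\sqrt{\bar\mu}},\qquad
Y=\Big(\frac1\delta\int_t^{t+\ell+\delta}|C\xi|^2ds\Big)^{1/2}.
\]
For $\tau\in\{t,t+\ell\}$, \eqref{eq:pe} and the triangle inequality in $L^2$ give
\[
\sqrt{\bar\mu}\,|f(\tau)|\leq\Big(\frac1\delta\int_\tau^{\tau+\delta}\!|\pi_{\bm v(s)}f(\tau)|^2ds\Big)^{1/2}\!\leq Y+\delta|b| .
\]
Hence $4\delta|b|=\sqrt{\bar\mu}\,|f(t+\ell)-f(t)|\leq2Y+2\delta|b|$. It follows that $|\xi_2(t)|=|b|\leq Y/\delta$ and $|\xi_1(t)|=|f(t)|\leq2Y/\sqrt{\bar\mu}$. This is \eqref{eq:gram} with $T=\ell+\delta$.
\end{proof}

\subsection{Attitude estimation on $\SO(3)$}
The second stage, with gains $k_z>0$ and $k_m\geq0$, is
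\begin{equation}\label{eq:obs2}
\begin{aligned}
\dot{\hat R}&=\hat R\bm\omega^\times-\bm\sigma_R^\times\hat R,\qquad\hat R(0)\in\SO(3),\\
\bm\sigma_R&=k_z\,\g\times\hat R\bm z+k_m\,\bar{\bm m}\times\hat R\bar\pi_{\bm z}\bm m^\calB .
\end{aligned}
\end{equation}
Set $\tilde R=\hat RR^\top$ and $\bm\zeta=R\bm z$. Then $|\bm\zeta-\g|\leq|\x|$ and
\begin{equation}\label{eq:Rerr}
\dot{\tilde R}=-\big(k_z\,\g\times\tilde R\bm\zeta+k_m\,\bar{\bm m}\times\tilde R\bar\pi_{\bm\zeta}\bm m\big)^\times\tilde R .
\end{equation}

\begin{lemma}[Linear form of the error]\label{lem:lift}
Let $\alpha=k_zg^2$, $\beta=k_mg^2|\bar{\bm m}|^2$ and
\[
N=\diag(0,\ \alpha,\ \alpha+\beta,\ \beta).
\]
For each $\x(0)$ there is a continuous $4\times4$ matrix $E(t)$, independent of $\tilde R(0)$, such that $\|E\|\leq c(|\x|+|\x|^2)$ and the solutions of \eqref{eq:Rerr} are exactly the curves $\tilde R=\calR(\q)$ with
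\begin{equation}\label{eq:lin}
\dot{\q}=(-N+E(t))\q,\qquad\q(0)\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
Using quaternion products, define a linear map of $\HH$ by
\[
L_{\bm\zeta}\q=-\tfrac12\big(k_z\,\g\,\q\,\bm\zeta+k_m\,\bar{\bm m}\,\q\,(\bar\pi_{\bm\zeta}\bm m)\big).
\]
At $\bm\zeta=\g$ it is $L_{\g}\q=-\frac\alpha2e_3\q e_3-\frac\beta2e_1\q e_1$. The map $\q\mapsto-e_i\q e_i$ fixes $1$ and $e_i$ and negates the other two basis elements. Hence $L_{\g}=\frac{\alpha+\beta}2I_4-N$. Put $E=L_{\bm\zeta}-L_{\g}$. The bound on $E$ holds because $L_{\bm\zeta}$ is a polynomial of degree at most two in $\bm\zeta$.

Equation \eqref{eq:lin} now reads $\dot{\q}=L_{\bm\zeta}\q-\frac{\alpha+\beta}2\q$, and $\q$ never vanishes, by linearity. For any vectors $u,w$,
\[
\im(u\,\q\,w\,\q^{-1})=u\times\calR(\q)w ,
\]
and therefore
\[
2\im(\dot{\q}\q^{-1})=-k_z\,\g\times\calR(\q)\bm\zeta-k_m\,\bar{\bm m}\times\calR(\q)\bar\pi_{\bm\zeta}\bm m .
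\]
By \eqref{eq:qkin}, $\calR(\q)$ solves \eqref{eq:Rerr}. Every solution arises in this way, because $\calR$ is onto and solutions are unique.
\end{proof}

Items (1) and (2) below are \cite[Theorem 1]{source}. The hypotheses left implicit there are discussed in Remark~\ref{rem:hyp}.

\begin{theorem}\label{thm:main}
Consider the observer \eqref{eq:obs1}, \eqref{eq:obs2} under Assumption~\ref{as:weights}. Suppose that $(A,C)$ is uniformly observable, as is the case under \eqref{eq:pe}.
\begin{itemize}
\item[(1)] Let $k_m=0$. Along every solution, $(\tilde R\g,\x)$ tends to $(\g,0)$ or to $(-\g,0)$. The first is AGAS and the second is unstable.
\item[(2)] Let $k_m>0$ and $\bm m\times\g\neq0$. Along every solution, $(\tilde R,\x)$ tends to $\calE_s=\{(I_3,0)\}$ or to the set
\[
\calE_u=\{(U\diag(1,-1,-1)U^\top,0)\mid U\in\SO(3)\}.
\]
The first is AGAS and the second is unstable.
\end{itemize}
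Moreover, for each $\x(0)$, the values of $\tilde R(0)$ that lead to the second alternative form a projective line (a circle) in case (1) and a projective plane in case (2).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:riccati}, $\x=0$ is globally exponentially stable, so only the attitude needs attention. Write $\tilde R=\calR(\q)$ as in Lemma~\ref{lem:lift}. Let $\Pi$ be the orthogonal projection onto $\ker N$, which is $\mathrm{span}\{1,e_3\}$ in case (1) and $\mathrm{span}\{1\}$ in case (2). Define $\theta\in[0,\pi]$ by
\[
\cos(\theta/2)=|\Pi\q|/|\q| .
\]
By \eqref{eq:entries}, $\theta$ is the angle between $\tilde R\g$ and $\g$ in case (1), and the rotation angle of $\tilde R$ in case (2). In both cases the desired set is $\{\theta=0,\ \x=0\}$ and the undesired set is $\{\theta=\pi,\ \x=0\}$.

\emph{The estimate.} Put $\varepsilon(s)=\exp\big(\int_s^\infty\|E\|\big)-1$. Lemmas~\ref{lem:riccati} and~\ref{lem:lift} give
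\begin{equation}\label{eq:small}
\int_s^\infty\|E\|\leq c\big(|\x(s)|+|\x(s)|^2\big),
\end{equation}
so $\varepsilon(s)$ is finite and tends to $0$. As $N\geq0$, we have $\ddt|\q|\leq\|E\||\q|$, and hence $|\q(\tau)|\leq|\q(s)|\exp\int_s^\tau\|E\|$ for $\tau\geq s$. In particular, $\q$ is bounded. Inserting this bound in
\[
\q(t)-e^{-N(t-s)}\q(s)=\int_s^te^{-N(t-\tau)}E(\tau)\q(\tau)\,d\tau
\]
and using $\|e^{-N(t-\tau)}\|\leq1$, we obtain, for $t\geq s\geq0$,
\begin{equation}\label{eq:key}
\big|\q(t)-e^{-N(t-s)}\q(s)\big|\leq\varepsilon(s)|\q(s)| .
\end{equation}

\emph{Convergence.} Since $e^{-Nt}\to\Pi$, every cluster point of $\q(t)$ lies within $\varepsilon(s)|\q(s)|$ of $\Pi\q(s)$. This radius tends to $0$ as $s\to\infty$. Thus $\q(t)$ has a limit $\q_\infty\in\ker N$, and
\begin{equation}\label{eq:limit}
|\q_\infty-\Pi\q(s)|\leq\varepsilon(s)|\q(s)|,\qquad s\geq0 .
\end{equation}
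If $\q_\infty\neq0$, then $|\Pi\q|/|\q|\to1$, so $\theta\to0$. If $\q_\infty=0$, then \eqref{eq:limit} says that $\cos(\theta(s)/2)\leq\varepsilon(s)$, so $\theta\to\pi$.

\emph{Stability.} Taking the components of \eqref{eq:key} in $\ker N$ and in its orthogonal complement gives
\[
\tan\frac{\theta(t)}2\leq\frac{\sin(\theta(s)/2)+\varepsilon(s)}{\cos(\theta(s)/2)-\varepsilon(s)},\qquad t\geq s,
\]
whenever the denominator is positive. By \eqref{eq:small}, the right side tends to $0$ with $(\theta(s),\x(s))$, uniformly in $s$. So the desired set is uniformly stable.

\emph{Instability.} If $\x(0)=0$, then $E=0$ and $\q_\infty=\Pi\q(0)$. Hence $\theta\to0$ whenever $\x(0)=0$ and $\theta(0)<\pi$. Such initial states come arbitrarily close to every point of the undesired set, which is therefore unstable.

\emph{The exceptional set.} Fix $\x(0)$, and with it $E$. Then $\q\mapsto\q_\infty$ is a linear map from the four-dimensional solution space of $\dot{\q}=(-N+E)\q$ into $\ker N$. Choose $s$ with $\varepsilon(s)<1$. By \eqref{eq:limit}, the map is injective on the solutions with $\q(s)\in\ker N$, so its rank is $\dim\ker N$. The values of $\q(0)$ with $\q_\infty=0$ thus form a subspace of dimension $2$ in case (1) and $3$ in case (2). In $\SO(3)$ this is a projective line or plane, which has measure zero.

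Finally, by convergence and uniform stability, a solution has $\theta\to0$ exactly when it visits a certain fixed open neighborhood of the desired set. The exceptional pairs $(\tilde R(0),\x(0))$ therefore form a closed set, and this set is null by Fubini's theorem. In case (1) its image in the variables $(\tilde R\g,\x)$ is null as well: the image is closed, since $\SO(3)$ is compact, and for each $\x(0)$ it is the trace of a smooth curve on a sphere.
\end{proof}

\begin{remark}\label{rem:saddle}
When $\x=0$, the rest points of \eqref{eq:Rerr} correspond to the eigenvectors of $N$. So $\calE_u$, called a set of equilibria in \cite{source}, is invariant, but not all of its points are at rest. For example, in case (2) the solutions $\q=e^{-\alpha t}(e_1+\kappa e^{-\beta t}e_2)$, $\kappa\in\R$, give distinct attitude trajectories that tend to the same half-turn. This is why the repulsion argument of \cite{followup} does not carry over to that case.
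\end{remark}

\begin{remark}\label{rem:hyp}
The condition $\bm m\times\g\neq0$ is needed in item (2): otherwise $\bar{\bm m}=0$ and the magnetometer term vanishes. In \cite{source} the weights are called positive definite and are used to obtain exponential stability; Assumption~\ref{as:weights} reads this as uniform in time. Pointwise positivity of $D$ would not suffice. For $D=e^{-t}I_3$, the matrices $\Phi$ and $P$ grow at most polynomially, so $\Phi(0,t)\x(t)$ solves a linear equation with integrable coefficient and can have any limit. Its second block has norm $|\g^\calB-\bm z|$, which then need not tend to zero.
\end{remark}

\begin{remark}
The lower bound on $S$ is only a convenience: items (1) and (2) hold for bounded $S\geq0$, with stability understood from the initial time $0$. Indeed, the proof of Lemma~\ref{lem:riccati} still gives $P\leq\bar pI_6$, $|\x(t)|\leq c|\x(0)|$ and $\bm y:=C\x\in L^2$. From \eqref{eq:gram} and
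\[
C(s)\Phi(s,t)\x(t)=\bm y(s)+C(s)\int_t^s\Phi(s,\tau)K\bm y\,d\tau
\]
we get $|\x(t)|^2\leq c\int_t^{t+T}|\bm y|^2\to0$, so $E\to0$. Let $\gamma$ be the least positive eigenvalue of $N$, and put $u=\q/|\q|$ and $h=|\Pi u|^2$. Since $|\Pi u-hu|\leq\frac12$, \eqref{eq:lin} gives
\begin{align*}
\dot h&=2h\,u^\top Nu+2(\Pi u-hu)^\top Eu\\
&\geq2\gamma h(1-h)-\|E\| .
\end{align*}
For $0<\nu<\frac12$, it follows that $\dot h\geq\gamma\nu/2$ whenever $\nu\leq h\leq1-\nu$ and $\|E\|\leq\gamma\nu/2$. This yields stability, shows that $h$ tends to $0$ or $1$, and shows that $h\to1$ if $\q(s)\in\ker N$ for a large enough $s$. As $\ddt\log|\q|=u^\top(E-N)u$, we have $h\to0$ exactly when $e^{\gamma t/2}\q\to0$. This is again a linear condition, of codimension at least $\dim\ker N$. Fubini's theorem applies because $\lim h$ is a Borel function of the initial state. The proof of instability is unchanged.
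\end{remark}

\section{Conclusions}\label{sec:concl}
We reproved the stability theorem of \cite{source} by writing the attitude error as a linear system in four variables. Under the hypotheses of Theorem~\ref{thm:main}, the single estimate \eqref{eq:key} settles the cases with and without magnetometer and determines the shape of the exceptional set. The first stage enters the attitude argument only through \eqref{eq:ges}. The proof therefore applies to the filter \eqref{eq:obs2} fed by any gravity estimator that does not depend on $\hat R$ and whose error satisfies \eqref{eq:ges}.

\end{document}
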